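\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,fullpage}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\boldsymbol{A}}

\title{Finding EFM and Pareto optimal allocations of bi-valued mixed goods\\ is NP-hard when the value ratio is not a multiple of $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the allocation of indivisible goods together with homogeneous divisible goods under additive valuations.
Nishimura and Sumita proved that binary valuations admit an allocation that is Pareto optimal (PO) and envy-free up to any good for mixed goods (EFXM).
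They asked whether this extends to bi-valued valuations, where every value is $1$ or $k$.
We prove a computational lower bound on any such extension.
For every fixed $k>1$ that is not a multiple of $1/2$, there is a constant $\eps>0$ such that it is NP-hard to find an allocation satisfying both PO and the weaker notion of envy-freeness for mixed goods (EFM) up to a factor $1+\eps$.
The bound holds on a class of instances for which we prove that an exactly EFXM and PO allocation always exists.
On this class, PO and envy-freeness up to one good for mixed goods (EF1M) can be attained in polynomial time for rational $k$.
Moreover, EFXM and PO can be attained in polynomial time for binary valuations.
The existence question for arbitrary bi-valued instances remains open.
\end{abstract}

\section{Introduction}

A basic aim of fair allocation is to make an allocation fair and efficient at once.
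Efficiency usually means \emph{Pareto optimality} (PO), and the appropriate fairness notion depends on the goods.
For homogeneous divisible goods and additive valuations, a \emph{maximum Nash welfare} (MNW) allocation is \emph{envy-free} (EF) and PO~\cite{Varian}, and it is computable in polynomial time~\cite{Orlin}.
For indivisible goods, an MNW allocation is PO and \emph{envy-free up to one good} (EF1)~\cite{CKM}.
It is even \emph{envy-free up to any good} (EFX) if the valuations are \emph{bi-valued}, that is, if only two values occur~\cite{ABF}.

For indivisible goods, these guarantees are easier to compute than the MNW allocation itself.
With values $1$ and $k$, maximizing the Nash welfare is NP-hard for every rational $k>1$ that is not a multiple of $1/2$~\cite{Akrami}.
Nevertheless, an EFX and PO allocation can be found in polynomial time for every rational $k$~\cite{GM1,LZ}.
For general additive valuations, EF1 and PO can be attained up to a factor $1+\eps$ in time polynomial in the input size and $1/\eps$~\cite{BKV}.

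For a mixture of the two kinds of goods, Bei et al.~\cite{Bei} proposed \emph{envy-freeness for mixed goods} (EFM).
It forbids envy toward a bundle that contains a divisible part, and applies EF1 to the other bundles.
Nishimura and Sumita~\cite{NS} studied a stronger notion, EFXM, which applies EFX instead, and a weaker notion, EF1M, which permits the removal of an indivisible good from any bundle.
They proved that MNW allocations are EFXM for binary linear valuations.
For bi-valued linear valuations, they showed that MNW allocations are EF1M but may violate even weak EFM.
They left open whether an EFXM and PO allocation always exists in that case.

The results for indivisible goods suggest answering this question by an algorithm that avoids the Nash welfare.
In this paper, we show that when $k$ is not a multiple of $1/2$, no polynomial-time algorithm can do so unless $\mathrm{P}=\mathrm{NP}$, even if it may lose a small constant factor in both fairness and efficiency.

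\subsection{Our contribution}
All valuations below are additive and linear.
Our results fall into three parts.

\paragraph{(i) A lower bound}
Fix a real number $k>1$ with $2k\notin\Z$, and let all values be $1$ or $k$.
We prove that, for some constant $\eps>0$ depending on $k$, finding an allocation that is EFM and PO up to a factor $1+\eps$ is NP-hard (Theorem~\ref{thm:main}).
In particular, it is NP-hard to combine PO with any of weak EFM, EFM and EFXM.
This covers every $k\in(1,3/2)$, and hence valuations arbitrarily close to identical ones.
Under the same assumption on $k$, such allocations cannot always be supplied with efficiently checkable certificates unless $\mathrm{NP}=\mathrm{coNP}$ (Corollary~\ref{cor:cert}).

\paragraph{(ii) Existence for the hard instances}
The lower bound is not caused by a lack of solutions.
It holds for an easily recognized class of \emph{crowded} instances (Definition~\ref{def:crowded}).
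In these instances, everyone values every indivisible good at $1$, each valuation is shared by sufficiently many agents, and goods are scarce.
For every $k>1$, we prove that each crowded instance has an EFXM and PO allocation (Theorem~\ref{thm:exist}).

\paragraph{(iii) Tractable neighbors}
If $k$ is rational and everyone values every indivisible good at $1$, then an EF1M and PO allocation can be found in polynomial time (Theorem~\ref{thm:ef1m}).
Thus, on the hard instances, the complexity changes exactly between EF1M and weak EFM in the hierarchy of~\cite{NS}.
We also observe that for binary valuations, an EFXM and PO allocation can be found in polynomial time (Proposition~\ref{prop:binary}).

\medskip
Table~\ref{tab} compares these results with those for a single kind of goods.

\begin{table}[htbp]
\centering
\caption{Complexity of finding a fair and PO allocation for linear valuations. Here $k>1$ is rational, and P means polynomial time. The entry marked $*$ assumes that everyone values every indivisible good at $1$. The hard instances satisfy this assumption.}
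\label{tab}
\begin{tabular}{cc|ccc}
\toprule
Values & Fairness & divisible & indivisible & mixed\\
\midrule
$\{0,1\}$ & EFXM & P~\cite{Orlin} & P~\cite{ABF} & P (Proposition~\ref{prop:binary})\\
$\{1,k\}$ & EF1M & P~\cite{Orlin} & P~\cite{GM1,LZ} & P$^*$ (Theorem~\ref{thm:ef1m})\\
$\{1,k\}$ & weak EFM, EFM, EFXM & P~\cite{Orlin} & P~\cite{GM1,LZ} & NP-hard if $2k\notin\Z$ (Theorem~\ref{thm:main})\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}
The closest lower bounds concern the optimization of a welfare function.
Kawase et al.~\cite{KNS} proved that maximizing the Nash or egalitarian welfare is NP-hard for binary mixed goods, even with identical indivisible goods.
We borrow from them the idea that identical indivisible goods encode a choice of the agents who must be served by divisible goods.
Akrami et al.~\cite{Akrami} proved that for bi-valued indivisible goods with rational ratio $k$, maximizing the Nash welfare takes polynomial time if $2k\in\Z$ and is NP-hard otherwise.
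Their reduction uses a multidimensional matching problem, as does ours, and the same condition on $k$ arises.
Neither result makes fair and PO allocations hard to find, since that task takes polynomial time in both of their settings.
Our reduction has to control \emph{every} approximately fair and efficient allocation.

Other hardness results concern deciding whether a fair and PO allocation of indivisible goods exists; see, e.g.,~\cite{BT,LNT}.
Where existence is guaranteed, the search problem is often placed in TFNP through \emph{fractional} Pareto optimality (fPO), which is efficiently checkable~\cite{BKV}.
For example, finding an EF1 and fPO allocation of goods is in PLS~\cite{GM2}.
Bei et al.~\cite{Bei} showed that weak EFM is incompatible with fPO.
Corollary~\ref{cor:cert} says that, unless $\mathrm{NP}=\mathrm{coNP}$, no other efficiently checkable certificate can replace fPO.
We are not aware of an earlier hardness result for finding an EFM and PO allocation in a class where one always exists.
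Further work on mixed goods is surveyed in~\cite{Survey}.

\section{Preliminaries}

Let $N$ be a set of $n$ agents, $M$ a set of $m$ indivisible goods, and $C$ a finite set of homogeneous divisible goods.
Agent $i$ values the whole of a good $g$ at $u_i(g)$.
An \emph{allocation} $\cA=(A_i)_{i\in N}$ distributes all goods.
The bundle $A_i$ consists of a set $M_i\subseteq M$ and a \emph{piece} $C_i$, which specifies a fraction $x_{ic}\geq0$ of each $c\in C$.
The \emph{amount} of $C_i$ is $\sum_c x_{ic}$, and we write $C_i=\emptyset$ if it is zero.
Valuations are additive and \emph{linear}:
\[
u_i(A_j)=\sum_{g\in M_j}u_i(g)+\sum_{c\in C}x_{jc}\,u_i(c).
\]
We write $z_i=u_i(A_i)$ for the \emph{utility} of agent $i$.
Algorithms output the fractions as rational numbers.

An instance is \emph{binary} if all values are in $\{0,1\}$; as in~\cite{NS}, we then assume that each good has positive value for some agent.
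It is \emph{bi-valued with ratio $k>1$} if all values are in $\{1,k\}$.
In both cases, an agent \emph{desires} the goods to which she gives the larger value.
A \emph{type} is a maximal set $\theta$ of agents with the same valuation, denoted by $u_\theta$.

\begin{definition}[\cite{Bei,CKM,NS}]
An allocation is \emph{EFM} if the following hold for all $i,j\in N$:
\begin{itemize}
\item if $C_j\neq\emptyset$, then $z_i\geq u_i(A_j)$;
\item if $C_j=\emptyset$ and $M_j\neq\emptyset$, then $z_i\geq u_i(A_j\setminus\{g\})$ for some $g\in M_j$.
\end{itemize}
It is \emph{EFXM} if this holds with ``some'' replaced by ``every''.
It is \emph{EF1M} if, for all $i,j\in N$, we have $z_i\geq u_i(A_j)$ when $M_j=\emptyset$, and $z_i\geq u_i(A_j\setminus\{g\})$ for some $g\in M_j$ otherwise.
\end{definition}

\emph{Weak EFM} is defined like EFM, except that agent $i$ treats $C_j$ as empty when $u_i(C_j)=0$.
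Hence
\[
\text{EFXM}\Rightarrow\text{EFM}\Rightarrow\text{weak EFM}\Rightarrow\text{EF1M},
\]
and the two middle notions coincide when all values are positive.
An allocation is \emph{PO} if no allocation raises the utility of one agent without lowering that of another.

\begin{definition}
An allocation is \emph{$\eps$-EFM} if the conditions of EFM hold with $z_i$ replaced by $(1+\eps)z_i$.
It is \emph{$\eps$-PO} if no allocation gives every agent $i$ utility greater than $(1+\eps)z_i$.
\end{definition}

\begin{definition}\label{def:crowded}
A bi-valued instance with ratio $k$ is \emph{crowded} if
\begin{itemize}
\item[(C1)] $u_i(g)=1$ for all $i\in N$ and $g\in M$;
\item[(C2)] every type that desires exactly $d$ goods has more than $kd$ agents;
\item[(C3)] the maximum total utility $U=\sum_{g\in M\cup C}\max_i u_i(g)$ is at most $(1+1/k)n$.
\end{itemize}
\end{definition}

Our reduction starts from three-dimensional matching.
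An instance consists of disjoint sets $V_1,V_2,V_3$ of $\nu$ \emph{elements} each and a set $T\subseteq V_1\times V_2\times V_3$ of triples.
A \emph{matching} is a set of pairwise disjoint triples of $T$, and it is \emph{perfect} if it has $\nu$ triples.

\begin{theorem}[Petrank~\cite{Petrank}]\label{thm:petrank}
There are a rational $\gamma\in(0,1)$ and a positive integer $\Delta$ with the following property.
A Boolean formula can be mapped in polynomial time to a three-dimensional matching instance, with each element in at most $\Delta$ triples, such that
\begin{enumerate}
\item if the formula is satisfiable, there is a perfect matching;
\item otherwise, every matching has at most $(1-\gamma)\nu$ triples.
\end{enumerate}
\end{theorem}

\section{The lower bound}\label{sec:hard}

This section proves our main theorem.

\begin{theorem}\label{thm:main}
For every real $k>1$ with $2k\notin\Z$, there is a constant $\eps>0$ such that finding an $\eps$-EFM and $\eps$-PO allocation is NP-hard for crowded instances with ratio $k$.
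\end{theorem}

The proof rests on a threshold effect of EFM.
Suppose that all indivisible goods are worth $1$ and that one agent has utility below $1$.
Then every agent who holds an indivisible good holds nothing else.
If each type contains such an agent, nobody can have utility above $1$, because she would be envied within her type.
Hence, if it is feasible to give everyone more than $1$, every EFM and PO allocation gives everyone at least $1$.
We make this feasibility question hard, and we make the argument robust to errors of constant size.

\subsection{Construction}

The assumption on $k$ is used only in the next lemma.

\begin{lemma}\label{lem:arith}
Let $k>1$ and $2k\notin\Z$.
There is a rational $\rho\in(0,1/3]$ such that, for every $\sigma\in(0,1)$, there are positive integers $s,b,t_1,t_2,t_3$ for which $\delta=b-sk$ and $\rho_h=k-t_h\delta$ satisfy
\[
0<\delta\leq\tfrac13,\qquad \rho_1,\rho_2,\rho_3\geq\rho,\qquad 1\leq\rho_1+\rho_2+\rho_3\leq1+\sigma.
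\]
\end{lemma}
\begin{proof}
Suppose that $k=p/q$ in lowest terms, so that $p>q\geq3$.
Put $\rho=1/q$.
Choose $s\geq1$ with $sp\equiv-1\pmod q$ and put $b=(sp+1)/q$, which gives $\delta=1/q$.
With $t_1=t_2=p-1$ and $t_3=p-q+2$, we obtain $(\rho_1,\rho_2,\rho_3)=(1/q,\,1/q,\,(q-2)/q)$.

Suppose that $k$ is irrational, and put $\rho=1/3$.
The positive multiples of $k$ are dense modulo $1$, so some $s\geq1$ and $b=\lceil sk\rceil$ give $0<\delta\leq\sigma/3$.
With $t_h=\lfloor(k-1/3)/\delta\rfloor$, we have $1/3\leq\rho_h<1/3+\delta$ for each $h$.
\end{proof}

We fix constants in the following order.
Take $\rho$ from Lemma~\ref{lem:arith} and put
\[
\eta=\frac{\rho}{10},\qquad D=\left\lceil18+\frac{4(k+3)}{k-1}\right\rceil,\qquad \sigma=\frac{\gamma\eta}{2\Delta D}.
\]
Note that $\sigma\leq\eta$.
Apply the lemma with this $\sigma$, let $t=t_1+t_2+t_3$, and put
\[
W=\left\lceil\frac{4k(s+2)(tb+1)}{\sigma}\right\rceil,\qquad \eps=\frac{\sigma}{10W(t+\Delta)}.
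\]
All these numbers depend only on $k$.

Consider a matching instance from Theorem~\ref{thm:petrank}.
By taking disjoint copies, we may assume $\sigma\nu\geq1$.
For $v\in V_h$, write $t_v=t_h$ and $\rho_v=\rho_h$.
We build the following instance.
\begin{itemize}
\item Each element $v$ has one divisible good $c_v$ and $t_v$ \emph{blocks}. Each block consists of $s$ further divisible goods.
\item For each block of $v$, there is a \emph{block type} of $W$ agents who desire exactly $c_v$ and the goods of that block.
\item For each $\tau\in T$, there is a \emph{triple type} of $W$ agents who desire exactly the three goods $c_v$ with $v\in\tau$. We denote this type by $\tau$ as well.
\item There are $\mu=\lceil\sigma\nu\rceil$ divisible goods that nobody desires. We call them \emph{money}.
\item There are $m=n-K$ indivisible goods that nobody desires, where $n=W(t\nu+|T|)$ is the number of agents and $K=(tb+1)\nu$.
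\end{itemize}
Since $W>k(s+2)>b+1$, we have $m>0$.

For illustration, let $k=4/3$, $s=2$ and $b=3$.
A block is worth $8/3$ to its type, so it needs value $1/3$ from $c_v$ to give three agents utility $1$.
Each element has three blocks, which leave value $1/3$ of $c_v$ unused.
The leftovers of the three elements of a triple serve one more agent.

We record three facts.
By the definitions of $\delta$ and $\rho_v$,
\begin{equation}\label{eq:gadget}
k(1+st_v)=\rho_v+t_vb
\end{equation}
for every element $v$.
Summing over the elements and using $\mu\leq2\sigma\nu$, we obtain
\begin{equation}\label{eq:U}
U=n+(\rho_1+\rho_2+\rho_3-1)\nu+\mu\leq n+3\sigma\nu.
\end{equation}
Finally, $|T|\leq\Delta\nu$ gives
\begin{equation}\label{eq:eps}
\eps n\leq\sigma\nu/10.
\end{equation}

The instance is crowded.
Condition (C1) holds by construction.
Condition (C2) holds because each type desires at most $s+2$ goods.
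Condition (C3) follows from \eqref{eq:U} and $n\geq W\nu>3k\nu$.

\subsection{From a perfect matching to high utilities}

\begin{lemma}\label{lem:yes}
If $T$ contains a perfect matching, then every $\eps$-EFM and $\eps$-PO allocation gives every agent utility at least $1-\eps$.
\end{lemma}
\begin{proof}
We first give everyone utility at least $1$ without using money.
For each block of each element $v$, let $b$ agents of its type share equally the block and a fraction $\delta/k$ of $c_v$.
Each of them obtains $(sk+\delta)/b=1$.
The rest of $c_v$ is worth $\rho_v$ to an agent who desires it.
For each triple of the perfect matching, give the three remainders to one agent of its type, who obtains $\rho_1+\rho_2+\rho_3\geq1$.
This serves $K$ agents, and each of the other $m$ agents receives one indivisible good.
Call this the \emph{base assignment}.

Now let $\cA$ be $\eps$-EFM, and suppose that some agent $i_0$ has $z_{i_0}<1-\eps$.
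We show that $\cA$ is not $\eps$-PO.

We have $(1+\eps)z_{i_0}<1$.
Hence no bundle contains both an indivisible good and a nonempty piece, since $i_0$ would value it above $1$.
Nor does a bundle consist of two or more indivisible goods, since it would be worth at least $1$ after a removal.
Thus exactly $m$ agents, whom we call \emph{holders}, have one indivisible good and nothing else.
Their utility is $1$.
The other $K$ agents have no indivisible good.

Put $\kappa=k(s+2)/W$.
We claim that every non-holder $j$ satisfies
\begin{equation}\label{eq:cap}
z_j\leq(1+\eps)(1+\eps+\kappa).
\end{equation}
If the type of $j$ contains a holder, then $\eps$-EFM gives $z_j\leq1+\eps$.
Suppose that it contains no holder.
The type has $W$ agents and desires at most $s+2$ goods, so one of its agents, say $i$, has desired goods in amount at most $(s+2)/W$.
The total amount of $C_i$ is at most $1+\eps$, because a holder exists and values $C_i$ at no less than its amount.
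Therefore $z_i\leq1+\eps+\kappa$, and $z_j=u_i(A_j)\leq(1+\eps)z_i$.
This proves \eqref{eq:cap}.

Since $\eps\leq1/10$, inequality \eqref{eq:cap} gives $(1+\eps)z_j-1\leq4\eps+2\kappa$ for each non-holder.
For each holder, $(1+\eps)z_j-1=\eps$.
By \eqref{eq:eps} and the choice of $W$,
\[
\sum_{j\in N}\max\{0,(1+\eps)z_j-1\}\leq4\eps n+2\kappa K\leq\tfrac25\sigma\nu+\tfrac12\sigma\nu<\mu.
\]
So the money can be added to the base assignment in such a way that every agent $j$ obtains more than $(1+\eps)z_j$.
Hence $\cA$ is not $\eps$-PO.
\end{proof}

\subsection{From high utilities to a large matching}

The converse direction uses neither fairness nor efficiency.

\begin{lemma}\label{lem:no}
If some allocation gives every agent utility at least $1-3\eps$, then $T$ contains a matching with at least $(1-\gamma/2)\nu$ triples.
\end{lemma}
\begin{proof}
Fix such an allocation.

\paragraph{Step 1: the total error is small.}
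For an element $v$, let $\omega_v$ be the total amount of $c_v$ and of the goods in its blocks that is held by agents who do not desire the respective good.
Put $\omega=\sum_v\omega_v$.
Then $\sum_iz_i=U-(k-1)\omega$.
From \eqref{eq:U}, \eqref{eq:eps} and $z_i\geq1-3\eps$, we obtain
\begin{equation}\label{eq:small}
(k-1)\omega\leq3\sigma\nu+3\eps n\leq4\sigma\nu,\qquad
\sum_{i\in N}|z_i-1|\leq3\sigma\nu+6\eps n\leq4\sigma\nu.
\end{equation}

For a type $\theta$, let $y_\theta$ be the total utility that its agents derive from goods they desire.
Let $e_\theta$ be the distance from $y_\theta$ to a nearest integer.
If the type has $m_\theta$ indivisible goods and undesired divisible goods in total amount $w_\theta$, then
\[
y_\theta=(W-m_\theta)+\sum_{i\in\theta}(z_i-1)-w_\theta.
\]
Hence $e_\theta\leq\sum_{i\in\theta}|z_i-1|+w_\theta$.
Since $\sum_\theta w_\theta=\omega+\mu$, it follows that $\sum_\theta e_\theta\leq6\sigma\nu+\omega$.

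Define the \emph{error} of an element $v$ by
\[
\xi_v=k\omega_v+\sum_{\theta\text{ desires }c_v}e_\theta.
\]
Each type desires at most three of the goods $c_v$, so \eqref{eq:small} gives
\[
\sum_v\xi_v\leq18\sigma\nu+(k+3)\omega\leq D\sigma\nu.
\]
Call $v$ \emph{regular} if $\xi_v\leq\eta$.
At most $D\sigma\nu/\eta=\gamma\nu/(2\Delta)$ elements are irregular.

\paragraph{Step 2: a regular element leaves about $\rho_v$ to its triples.}
For $v\in\tau$, let $y_{\tau,v}$ be the utility that type $\tau$ derives from $c_v$, and put $r_v=\sum_{\tau\ni v}y_{\tau,v}$.
We claim that every regular $v$ satisfies
\begin{equation}\label{eq:res}
|r_v-\rho_v|\leq\eta.
\end{equation}
Let $\Theta_v$ be the set of the $t_v$ block types of $v$.
Accounting for $c_v$ and all its blocks, we obtain from \eqref{eq:gadget} that
\[
r_v+\sum_{\theta\in\Theta_v}y_\theta+k\omega_v=\rho_v+t_vb.
\]
For $\theta\in\Theta_v$, let $n_\theta$ be the integer nearest to $y_\theta$.
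Only $\theta$ desires the goods of its block, so $y_\theta\geq sk-k\omega_v$.
Thus
\[
n_\theta\geq b-\delta-k\omega_v-e_\theta\geq b-\delta-\eta>b-1.
\]
It follows that $J=\sum_{\theta\in\Theta_v}(n_\theta-b)$ is a nonnegative integer, and the accounting identity gives $|r_v-(\rho_v-J)|\leq\xi_v\leq\eta$.
We have $r_v\geq0$ and $\rho_v+\eta\leq1+\sigma-2\rho+\eta<1$.
Hence $J=0$, which proves \eqref{eq:res}.

\paragraph{Step 3: extracting a matching.}
Call a triple $\tau$ \emph{active} if $y_\tau>1/2$.
An active triple has $y_\tau\geq1-e_\tau$, and an inactive one has $y_\tau=e_\tau$.
If $v$ is regular, the inactive triples contribute at most $\xi_v\leq\eta$ to $r_v$, whereas $r_v\geq\rho-\eta>\eta$.
So every regular element lies in an active triple.

Let $T'$ be the set of active triples whose three elements are regular.
For $\tau\in T'$ and $v\in\tau$, inequality \eqref{eq:res} gives
\[
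y_{\tau,v}\geq y_\tau-\sum_{v'\in\tau\setminus\{v\}}r_{v'}
\geq(1-\eta)-(1+\sigma-\rho_v)-2\eta
\geq\rho_v-4\eta>\frac{\rho_v+\eta}{2}\geq\frac{r_v}{2},
\]
where we used $\sigma\leq\eta$ and $\rho_v\geq10\eta$.
Hence no element lies in two triples of $T'$, and $T'$ is a matching.

An element of $V_1$ that $T'$ does not cover is either irregular or lies in a triple with an irregular element of $V_2\cup V_3$.
Each irregular element accounts in this way for at most $\Delta$ elements of $V_1$.
Thus at most $\gamma\nu/2$ elements of $V_1$ are uncovered.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given a Boolean formula, apply Theorem~\ref{thm:petrank} and the construction above.
This produces a crowded instance in polynomial time.
Let $\cA$ be any $\eps$-EFM and $\eps$-PO allocation for it.
If the formula is satisfiable, then $\min_iz_i\geq1-\eps$ by Lemma~\ref{lem:yes}.
Otherwise, $\min_iz_i<1-3\eps$ by Lemma~\ref{lem:no}.

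To distinguish these cases, evaluate the utilities with a fixed rational $k'$ satisfying $|k-k'|\leq\eps/2$ in place of $k$.
Each utility changes by a factor in $[1-\eps/2,1+\eps/2]$.
So the formula is satisfiable if and only if the computed minimum is at least $1-2\eps$.
\end{proof}

A standard argument for total search problems~\cite{MP} now restricts the possible methods for proving existence.

\begin{corollary}\label{cor:cert}
Let $k$ and $\eps$ be as in Theorem~\ref{thm:main}.
Unless $\mathrm{NP}=\mathrm{coNP}$, no polynomial-time verifier has both of the following properties on all crowded instances with ratio $k$:
\begin{enumerate}
\item it accepts some pair of an allocation and a certificate, both of polynomial length;
\item every allocation that it accepts is $\eps$-EFM and $\eps$-PO.
\end{enumerate}
In particular, unless $\mathrm{NP}=\mathrm{coNP}$, the search problem does not reduce in polynomial time to any problem in TFNP, including those in PLS or PPAD.
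\end{corollary}
\begin{proof}
Suppose that such a verifier exists.
By the preceding proof, a formula is unsatisfiable if and only if its instance has an accepted pair whose computed minimum utility is below $1-2\eps$.
This places unsatisfiability in NP.
A reduction to a problem in TFNP would provide a verifier, with a solution of that problem as the certificate.
\end{proof}

\section{The positive results}

We next show that the hard instances always have solutions, and that two neighboring problems are tractable.

\subsection{Existence of EFXM allocations}

\begin{theorem}\label{thm:exist}
For every $k>1$, every crowded instance with ratio $k$ has an EFXM and PO allocation.
\end{theorem}

We maximize a shifted or a truncated Nash product.
The usual transfer argument for MNW allocations (see~\cite{SHS,NS}) excludes most kinds of envy, and the following lemma handles the remaining one.

\begin{lemma}\label{lem:exchange}
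Let $\cA$ be a PO allocation for a crowded instance.
Suppose that an agent $j$ and a type $\theta$ satisfy $M_j=\emptyset$ and $u_\theta(A_j)>\max\{1,z_j\}$.
Then some agent of $\theta$ has utility less than $1$.
\end{lemma}
\begin{proof}
Note that $j\notin\theta$.
Suppose that some $i\in\theta$ has an indivisible good.
Let her trade it for a fraction $\lambda=1/u_\theta(A_j)<1$ of every part of $A_j$.
Her utility is unchanged, and that of $j$ rises by $1-\lambda z_j>0$.
This contradicts PO.

Since $u_\theta(A_j)>z_j$, agent $j$ has a positive amount of a good $c$ that $\theta$ desires and $j$ does not.
Suppose that some $i\in\theta$ has a positive amount of a divisible good $c'$ that she does not desire.
Exchanging equal small amounts of $c$ and $c'$ benefits $i$ and does not hurt $j$, which again contradicts PO.

So the agents of $\theta$ have only goods that they desire.
If they desire $d$ goods, their utilities sum to at most $kd$, which is less than $|\theta|$ by (C2).
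\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
If $C=\emptyset$, distribute the indivisible goods as evenly as possible.
Assume $C\neq\emptyset$.
The set of allocations is a finite union of polytopes, so the maxima below are attained.

\paragraph{Case 1: some allocation gives everyone more than $1$.}
Let $\cA$ maximize $\prod_i(z_i-1)$ subject to $z_i\geq1$ for all $i$.
Then $z_i>1$ for all $i$, and $\cA$ is PO.
Moving a small fraction of $C_j$ to agent $i$ cannot increase the product, so
\begin{equation}\label{eq:foc}
\frac{u_i(C_j)}{z_i-1}\leq\frac{u_j(C_j)}{z_j-1}\qquad(i,j\in N).
\end{equation}
By (C3), some agent $i_0$ has $z_{i_0}-1\leq1/k$.
We check the EFXM condition toward each agent $j$.

Suppose that $C_j=\emptyset$.
If $|M_j|\geq3$, then $z_j>z_{i_0}+1$, and moving one good from $j$ to $i_0$ increases the product.
Hence $|M_j|\leq2$.
After any removal, the bundle is worth at most $1$ and is not envied.

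Suppose that $C_j\neq\emptyset$.
Since $u_j(C_j)\leq k\,u_{i_0}(C_j)$, inequality \eqref{eq:foc} gives $z_j-1\leq k(z_{i_0}-1)\leq1$.
As $u_j(C_j)>0$, we have $|M_j|\leq1$.
\begin{itemize}
\item If $|M_j|=1$, then $u_j(C_j)=z_j-1$. By \eqref{eq:foc}, $u_i(A_j)=1+u_i(C_j)\leq z_i$ for every $i$.
\item If $M_j=\emptyset$ and $i$ envies $j$, then \eqref{eq:foc} gives $z_i/(z_i-1)<z_j/(z_j-1)$, that is, $z_i>z_j$. Thus $u_i(A_j)>z_j>1$. Lemma~\ref{lem:exchange} yields an agent with utility below $1$, a contradiction.
\end{itemize}

\paragraph{Case 2: no allocation gives everyone more than $1$.}
Let $\cA$ maximize $\prod_i\min\{z_i,1\}$ and, subject to that, $\sum_iz_i$.
Then $\cA$ is PO.
All utilities are positive because $C\neq\emptyset$ and all values are positive.

We claim that no utility exceeds $1$.
If $z_j>1$, then $j$ can give up a small piece or an indivisible good and keep utility at least $1$.
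So nobody has utility below $1$, since giving it to such an agent would increase the product.
If $C_j=\emptyset$, let $j$ pass one indivisible good to an agent with a nonempty piece.
In either case, everyone now has utility at least $1$, and some agent with a nonempty piece has more.
Sharing a small part of that piece among the others gives everyone more than $1$, contrary to the assumption of this case.
This proves the claim.

Consequently, a bundle with an indivisible good contains nothing else, and it satisfies the EFXM condition.
Consider an agent $j$ with $M_j=\emptyset$.
If $i\neq j$ has $z_i<1$, then moving a small fraction $\lambda$ of $A_j$ to $i$ replaces the factor $z_iz_j$ of the product by $(z_i+\lambda u_i(A_j))(1-\lambda)z_j$.
Optimality gives $u_i(A_j)\leq z_i$.
So no agent with utility below $1$ envies $j$.
If an agent $i$ with $z_i=1$ envies $j$, then $u_i(A_j)>1=\max\{1,z_j\}$.
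By Lemma~\ref{lem:exchange}, some agent of the same type has utility below $1$.
She also envies $j$, a contradiction.
\end{proof}

We remark that approximate solutions have short descriptions, so Theorem~\ref{thm:main} is not an effect of output length.
In an EFM allocation with $C\neq\emptyset$, some piece has amount at least $1/n$ and is not envied, so all utilities are at least $1/n$.
Round the fractions of an EFM and PO allocation up or down to multiples of $1/\lceil4kn|C|/\eps\rceil$, preserving their sum for each good.
The value of each bundle changes by at most $\eps/(4n)$, and empty pieces stay empty.
For $\eps\leq1$, the result is $\eps$-EFM and $\eps$-PO.

\subsection{Computation of EF1M allocations}

\begin{theorem}\label{thm:ef1m}
For bi-valued instances with rational ratio $k$ that satisfy (C1), an EF1M and PO allocation can be found in polynomial time.
\end{theorem}
\begin{proof}
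We may again assume $C\neq\emptyset$.
The algorithm adapts the three phases that Akrami et al.~\cite{Akrami} use for indivisible goods with an integer ratio.
Write $x^+=\max\{x,0\}$, and let $\mu$ be the number of divisible goods that nobody desires.
\begin{enumerate}
\item Divide each desired good among the agents who desire it, so that the amounts $f_i$ received minimize $\sum_if_i^2$.
This is a convex quadratic program, which is solvable in polynomial time~\cite{KTK}.
\item Give the indivisible goods one at a time to an agent of currently smallest utility.
Let $a_i$ be the resulting utilities.
\item Find $L\geq\min_ia_i$ with
\[
\sum_i(L-a_i)^+=\mu+\sum_i(f_i-L)^+.
\]
Each agent in $R=\{i\mid f_i\geq L\}$ keeps amount $L$ of her piece and releases the rest.
Distribute the released pieces and the $\mu$ undesired goods so that each agent $i$ receives amount $(L-a_i)^+$.
\end{enumerate}
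In Step~3, the left side minus the right side is continuous and piecewise linear in $L$.
It is nonpositive at $\min_ia_i$ and tends to infinity.
So $L$ exists and can be computed in polynomial time.
Moreover, $L>0$ because $C\neq\emptyset$.

By optimality in Step~1, if $j$ receives part of a good that $i$ desires in that step, then $f_i\geq f_j$.
Hence agents outside $R$ desire nothing that was given to $R$ in Step~1.
An agent $j$ who receives a good in Step~2 satisfies $kf_j\leq a_j-1\leq\min_ia_i\leq L$.
An agent who receives a piece in Step~3 satisfies $kf_j\leq a_j<L$.
In both cases $j\notin R$.
Thus $z_i=kL$ for $i\in R$, and $z_i=\max\{a_i,L\}$ for $i\notin R$.

To prove PO, give weight $1$ to the agents in $R$ and weight $k$ to the others.
A good desired by an agent outside $R$ goes entirely to agents outside $R$ who desire it, and their weighted value $k^2$ is the largest possible.
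Every other good has weighted value at most $k$ for all agents, and exactly $k$ for its recipients.
So the allocation maximizes a positively weighted sum of utilities.

To prove EF1M, fix agents $i$ and $j$.
Let $A'_j$ be $A_j$ with one indivisible good removed, if it has one.

Suppose that $j$ receives something in Step~2 or~3.
Then $u_j(A'_j)\leq L$.
If $i\in R$, then $u_i(A'_j)\leq kL=z_i$.
If $i\notin R$, then $i$ values no part of $A_j$ more than $j$ does, and so $u_i(A'_j)\leq L\leq z_i$.

Otherwise, $A_j$ is a piece of amount $\min\{f_j,L\}$ received in Step~1.
If $i$ desires no part of it, then $u_i(A_j)\leq L\leq z_i$.
If she desires some part, then $f_i\geq f_j$, and so $u_i(A_j)\leq k\min\{f_i,L\}\leq z_i$.
\end{proof}

\subsection{Computation for binary valuations}

For binary valuations, the EFXM and PO allocations of~\cite{NS} minimize a symmetric strictly convex function, which is an NP-hard task~\cite{KNS}.
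We observe that their argument needs only local optimality with respect to the divisible goods.

We use the \emph{canonical partition} of Frank and Murota~\cite{FM} (see also~\cite{KNS}).
For binary indivisible goods, one can compute in polynomial time a partition $N^1,\dots,N^q$ of $N$, integers $\beta_1>\dots>\beta_q$, and an allocation with three properties:
\begin{itemize}
\item every good goes to an agent who desires it;
\item every agent in $N^p$ has $\beta_p-1$ or $\beta_p$ goods;
\item no agent in $N^p$ desires a good given to $N^{p'}$ with $p'<p$.
\end{itemize}

\begin{proposition}\label{prop:binary}
For binary linear valuations, an EFXM and PO allocation can be found in polynomial time.
\end{proposition}
\begin{proof}
Compute the allocation above while treating all goods as indivisible.
Keep the goods of $M$ in place, and redistribute $C$ to minimize $\sum_iz_i^2$ under two constraints.
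Each good stays within its class $N^p$ and goes only to agents who desire it, and $\beta_p-1\leq z_i\leq\beta_p$ for all $i\in N^p$.
This is a feasible convex quadratic program.
The result maximizes the total utility, so it is PO.
It also satisfies $u_i(A_j)\leq z_j$ for all $i,j$.

Suppose that $i\in N^p$ envies $j$.
Bundles in earlier classes are worthless to $i$, and those in later classes are worth at most $\beta_p-1\leq z_i$.
Hence $j\in N^p$ and $z_i<z_j$.
If $u_i(C_j)>0$, moving a small desired piece to $i$ keeps the constraints and lowers the objective.
So $u_i(C_j)=0$ and $u_i(M_j)>\beta_p-1$.
This forces $|M_j|=\beta_p$ and $C_j=\emptyset$.
After the removal of any good, $A_j$ is worth at most $\beta_p-1\leq z_i$ to agent $i$.
\end{proof}

\section{Discussion}

For binary linear valuations, the EFXM and PO guarantee of~\cite{NS} can be made algorithmic.
For values $1$ and $k$ with $2k\notin\Z$, Theorem~\ref{thm:main} rules this out unless $\mathrm{P}=\mathrm{NP}$.
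Under the same complexity assumption, it rules out a polynomial-time approximation scheme for EFM and PO under additive linear valuations, although one exists for indivisible goods~\cite{BKV}.
Our constant $\eps$ is small and depends on $k$, and we have not optimized it.

Three questions remain.
First, we prove existence only for crowded instances, so the question of Nishimura and Sumita is still open for arbitrary bi-valued linear valuations.
By Corollary~\ref{cor:cert}, an affirmative proof cannot provide efficiently checkable certificates unless $\mathrm{NP}=\mathrm{coNP}$.
Second, our reduction does not apply when $2k\in\Z$.
All leftovers are then multiples of $1/2$, so three positive leftovers cannot sum to about $1$.
It would be interesting to know whether these ratios are tractable, as they are for the Nash welfare of indivisible goods~\cite{Akrami}.
Third, we do not know whether Theorem~\ref{thm:ef1m} holds without (C1).

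\begin{thebibliography}{99}
\bibitem{Akrami} H.~Akrami, B.~R. Chaudhury, M.~Hoefer, K.~Mehlhorn, M.~Schmalhofer, G.~Shahkarami, G.~Varricchio, Q.~Vermande, and E.~van Wijland. Maximizing Nash social welfare in 2-value instances: Delineating tractability. arXiv:2207.10949.
\bibitem{ABF} G.~Amanatidis, G.~Birmpas, A.~Filos-Ratsikas, A.~Hollender, and A.~A. Voudouris. Maximum Nash welfare and other stories about EFX. \emph{Theoretical Computer Science}, 863:69--85, 2021.
\bibitem{BKV} S.~Barman, S.~K. Krishnamurthy, and R.~Vaish. Finding fair and efficient allocations. In \emph{Proceedings of EC}, 2018. arXiv:1707.04731.
\bibitem{Bei} X.~Bei, Z.~Li, J.~Liu, S.~Liu, and X.~Lu. Fair division of mixed divisible and indivisible goods. \emph{Artificial Intelligence}, 293:103436, 2021.
\bibitem{BT} X.~Bu and B.~Tao. Fair and efficient allocations: Decision problems in the gap of polynomial hierarchy. arXiv:2609.31849.
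\bibitem{CKM} I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D. Procaccia, N.~Shah, and J.~Wang. The unreasonable fairness of maximum Nash welfare. \emph{ACM Transactions on Economics and Computation}, 7(3), 2019.
\bibitem{FM} A.~Frank and K.~Murota. Decreasing minimization on M-convex sets (two papers: Background and structures; Algorithms and applications). \emph{Mathematical Programming}, 195, 2022.
\bibitem{GM1} J.~Garg and A.~Murhekar. Computing fair and efficient allocations with few utility values. \emph{Theoretical Computer Science}, 962:113932, 2023.
\bibitem{GM2} J.~Garg and A.~Murhekar. Computing Pareto-optimal and almost envy-free allocations of indivisible goods. arXiv:2204.14229.
\bibitem{KNS} Y.~Kawase, K.~Nishimura, and H.~Sumita. Fair allocation with binary valuations for mixed divisible and indivisible goods. arXiv:2306.05986.
\bibitem{KTK} M.~K. Kozlov, S.~P. Tarasov, and L.~G. Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Computational Mathematics and Mathematical Physics}, 20(5):223--228, 1980.
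\bibitem{LNT} E.~Lim, T.~Y. Neoh, and N.~Teh. The cost of EFX: Generalized-mean welfare and complexity dichotomies with few surplus items. arXiv:2601.12849.
\bibitem{LZ} H.~Liu and Z.~Zhang. Revisiting fair and efficient allocations for bivalued goods. arXiv:2604.08345.
\bibitem{Survey} S.~Liu, X.~Lu, M.~Suzuki, and T.~Walsh. Mixed fair division: A survey. \emph{Journal of Artificial Intelligence Research}, 80:1373--1406, 2024.
\bibitem{MP} N.~Megiddo and C.~H. Papadimitriou. On total functions, existence theorems and computational complexity. \emph{Theoretical Computer Science}, 81(2):317--324, 1991.
\bibitem{NS} K.~Nishimura and H.~Sumita. Envy-freeness and maximum Nash welfare for mixed divisible and indivisible goods. arXiv:2302.13342.
\bibitem{Orlin} J.~B. Orlin. Improved algorithms for computing Fisher's market clearing prices. In \emph{Proceedings of STOC}, 2010.
\bibitem{Petrank} E.~Petrank. The hardness of approximation: Gap location. \emph{Computational Complexity}, 4(2):133--157, 1994.
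\bibitem{SHS} E.~Segal-Halevi and B.~R. Sziklai. Monotonicity and competitive equilibrium in cake-cutting. \emph{Economic Theory}, 68(2):363--401, 2019.
\bibitem{Varian} H.~R. Varian. Equity, envy, and efficiency. \emph{Journal of Economic Theory}, 9(1):63--91, 1974.
\end{thebibliography}

\end{document}
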